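\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Pricing Ad Slots with Uniform Consecutive Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the advertisement market of Deng, Goldberg, Sun, Tang and Zhang. Slots of varying quality lie on a line, and each buyer wants a block of consecutive slots, which she values in proportion to its total quality. Deng et al.\ maximize envy-free revenue in polynomial time when all demands are equal and the qualities are monotone. We show how far the monotonicity assumption can be relaxed.

Our lower bounds hold when every buyer demands exactly two slots. Maximizing envy-free revenue is NP-hard even if only the first slot is out of order. For arbitrary qualities it is NP-hard to approximate within any constant below $16/15$, even with polynomially bounded integer data. For arbitrary qualities it is also strongly NP-hard to compute the optimal auction revenue or to decide whether a competitive equilibrium exists. In the other direction, for any uniform demand, envy-free revenue has a polynomial time approximation scheme when the number of quality peaks is fixed, and a $(2+\eps)$-approximation in general.
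\end{abstract}

\section{Introduction}

In the position auctions of Edelman, Ostrovsky and Schwarz~\cite{EOS} and Varian~\cite{V}, each ad fills one slot, so the slots may as well be sorted by quality. A rich media ad or a TV commercial fills several adjacent slots, and then the physical order matters. Deng, Goldberg, Sun, Tang and Zhang~\cite{DGSTZ} introduced a model for this setting. When the quality sequence has a constant number of peaks, they compute both an optimal auction and a revenue maximizing competitive equilibrium, if one exists, in polynomial time.

Their result for envy-free pricing is narrower. The problem is NP-hard for general demands, and their algorithm needs uniform demand together with monotone qualities. All their hardness proofs pack ads of many different lengths. This leaves room to hope that ads of one standard length are easy to price on any page, or at least on a page with a single peak. We show that both hopes fail, and we identify what approximation can recover.

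\subsection{Our Modeling Approach and Results}

We use the model of~\cite{DGSTZ} with uniform demand.
\begin{itemize}
\item \textbf{Items.} There are $m$ slots on a line, and slot $j$ has quality $q_j$.
\item \textbf{Buyers.} Each of $n$ buyers receives $d$ consecutive slots or nothing.
\item \textbf{Valuations.} Slot $j$ is worth $v_iq_j$ to buyer $i$, and worth is additive.
\end{itemize}
For $d=1$ the slots can be sorted, so $d=2$ is the first case in which hardness is possible. Our results on envy-free revenue are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Qualities & Lower bound ($d=2$) & Algorithm (any uniform $d$)\\
\hline
monotone & & exact~\cite{DGSTZ}\\
fixed number of peaks & NP-hard (Theorem~\ref{thm:single}) & PTAS (Theorem~\ref{thm:ptas})\\
arbitrary & NP-hard below $16/15$ (Theorem~\ref{thm:gap}) & $2+\eps$ (Theorem~\ref{thm:two})\\
\hline
\end{tabular}
\end{center}

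The main result is Theorem~\ref{thm:gap}. Its source is a buyer's freedom to ask for a block that straddles two sold ads. If buyers compare only the blocks actually sold, then revenue has a PTAS for uniform demand and arbitrary qualities (Theorem~\ref{thm:two}). The algorithm of~\cite{DGSTZ} rests on the fact that these two notions of envy give the same optimum for monotone qualities. For arbitrary qualities they differ even in approximability.

On the way, we strengthen the hardness results of~\cite{DGSTZ} for auctions and competitive equilibria with arbitrary qualities, from unbounded demands to demand two (Theorem~\ref{thm:ce}).

\subsection{Related Works}

Chen, Deng, Goldberg and Zhang~\cite{CDGZ} study the same valuations without consecutiveness. There, envy-free revenue can be maximized in polynomial time whenever the demands are bounded by a constant. Our lower bounds are therefore caused by consecutiveness. For large unequal demands in that model, Bil\`o, Flammini and Monaco~\cite{BFM} prove hardness within $m^{1-\eps}$. They create a gap from an exact numerical problem by opposing two envy constraints. We follow this broad plan, but their constraints come from losers with very large demands, which are unavailable here. Guruswami et al.~\cite{G} prove APX-hardness for unit demand with unrestricted valuations; with valuations $v_iq_j$ that case is easy.

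Gu, P\'al and Ryan~\cite{GPR} maximize welfare for ads of widths one and two under monotone position effects. Scheduling under time-of-use tariffs is a cost minimization analogue of the welfare problem. Fang et al.~\cite{F} prove it strongly NP-hard, and solve it for equal workloads and pyramidal tariffs.

The revenue formula in Section~\ref{sec:pre} is from~\cite{DGSTZ}; see also Hartline and Yan~\cite{HY}. We use the link between equilibria and linear programming due to Bikhchandani and Mamer~\cite{BM}. Our algorithms use the shifting technique~\cite{HM}, and Chekuri and Khanna's method for guessing logarithmically many rounded profits~\cite{CK}.

\subsection{Organization}

Section~\ref{sec:pre} gives the definitions and two lemmas on prices. Section~\ref{sec:single} treats a single peak. Section~\ref{sec:multi} proves hardness for auctions and equilibria, and Section~\ref{sec:gap} builds on it to prove the main result. The algorithms are in Section~\ref{sec:alg}.

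\section{Preliminaries}\label{sec:pre}

Qualities $q_j$ and prices $p_j$ are non-negative. The values are $v_1\ge\dots\ge v_n>0$, and we put $v_0=v_1$ and $v_i=0$ for $i>n$. A sequence is \emph{single-peaked} if it is first non-decreasing and then non-increasing. It has \emph{at most $h$ peaks} if it can be cut into at most $h$ single-peaked intervals.

A \emph{window} $W$ is a set of $d$ consecutive slots, with total quality $q(W)$ and total price $p(W)$. A \emph{family} is a set of disjoint windows. A \emph{run} of a family is a maximal subfamily whose union is an interval.

\subsection{Solution Concepts}

An allocation gives disjoint windows to some of the buyers, one each. Buyer $i$ receives quality $t_i$, pays $P_i$, and has utility $u_i=v_it_i-P_i$. All three are zero for a loser. The welfare is $\sum_iv_it_i$ and the revenue is $\sum_iP_i$.

\begin{definition}
An allocation with prices is \emph{(consecutive) envy-free} if $u_i\ge0$ and $u_i\ge v_iq(W)-p(W)$ for every buyer $i$ and window $W$. It is \emph{bundle envy-free} if this holds with $W$ ranging over the sold windows only. It is a \emph{competitive equilibrium} if it is envy-free and every unsold slot has price zero.
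\end{definition}

Let $\OPT$ be the maximum envy-free revenue. Except in equilibria, we give unsold slots prohibitive prices, so only windows inside runs can be envied. Under each of the three concepts,
\begin{equation}\label{eq:basic}
u_i\ge u_j+(v_i-v_j)t_j\qquad\text{for all buyers }i,j.
\end{equation}
Thus equal values give equal utilities, and a buyer with a strictly higher value has at least as much utility and at least as much quality. In an envy-free solution, a window that is at least as good as a sold window also costs at least as much.

\begin{example}[Straddling windows reduce revenue]\label{ex}
Let $d=2$, $q=(1,3,3,3,3,1)$ and $v=(5,2,2)$. Selling $\{1,2\},\{3,4\},\{5,6\}$ at prices $8,18,8$ is bundle envy-free. In an envy-free solution that sells these windows, $\{2,3\}$ and $\{4,5\}$ each cost at least the price $P_1$ of $\{3,4\}$. Hence $2P_1\le P_1+P_2+P_3$, so $P_1\le P_2+P_3\le16$.
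\end{example}

\subsection{Price Curves}

For a family $S$ with qualities $t_1\ge t_2\ge\cdots$, padded with zeros, let $N_S(\tau)$ count its windows of quality at least $\tau$. A function $s$ is \emph{admissible} for $S$ if $v_{N_S(\tau)+1}\le s(\tau)\le v_{N_S(\tau)}$ for almost all $\tau>0$. Its \emph{price curve} is $f(x)=\int_0^xs$.

\begin{lemma}\label{lem:curve}
Let $S$ be a family of at most $n$ windows.
\begin{enumerate}
\item[(a)] Suppose that $s$ is admissible and $p(W)\ge f(q(W))$ for every window inside a run of $S$, with equality for $W\in S$. Then giving the $i$-th best window to buyer $i$ is envy-free and earns $\int_0^\infty sN_S$.
\item[(b)] The prices of every envy-free solution that sells $S$ satisfy (a) for some admissible $s$.
\item[(c)] For any admissible $s$, a run can be priced as in (a) if it is a single window or its slot qualities are monotone.
\end{enumerate}
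\end{lemma}
\begin{proof}
(a) We have $s\le v_i$ below $t_i$ and $s\ge v_i$ above $t_i$. So $t_i$ maximizes $v_ix-f(x)$ over $x\ge0$.

(b) Number the buyers so that values and qualities are both non-increasing. Let $f(x)=\max\{0,\max_i(v_ix-u_i)\}$. This function is convex and non-decreasing, $f(0)=0$, and $p(W)\ge f(q(W))$ with equality on $S$. Since $v_i$ is a subgradient at $t_i$, the derivative of $f$ is admissible.

(c) A single window is trivial. Otherwise, say the qualities are non-increasing, and put the whole price of each window on its last slot. A window that starts inside $W\in S$ contains the last slot of $W$ and has quality at most $q(W)$.
\end{proof}

Let $R(i)=iv_i$ and $\alpha_i=R(i)-R(i-1)$. The largest admissible function is $s=v_{N_S}$. Its prices and their sum are
\[
\bar P_i=\sum_{j\ge i}v_j(t_j-t_{j+1}),\qquad
\Phi(S)=\sum_i\bar P_i=\sum_i\alpha_it_i=\int_0^\infty R(N_S(\tau))\,d\tau .
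\]

\begin{lemma}[cf.~\cite{DGSTZ}]\label{lem:phi}
Let $S$ be any subfamily of the windows sold in a bundle envy-free solution. Its $i$-th best window costs at most $\bar P_i$, so $S$ earns at most $\Phi(S)$. The optimal bundle envy-free revenue is $\max_{|S|\le n}\Phi(S)$.
\end{lemma}
\begin{proof}
Order $S$ by quality, breaking ties by the owner's value. The $i$-th owner has value at most $v_i$. She does not envy the next window, so $P_i-P_{i+1}\le v_i(t_i-t_{i+1})$, where $P_{|S|+1}=0$. Summing gives the bound. The prices $\bar P_i$ are bundle envy-free by the proof of Lemma~\ref{lem:curve}(a).
\end{proof}

\section{The Single Peak Case}\label{sec:single}

The constraint in Example~\ref{ex} puts a kink in the revenue, which is otherwise linear in the qualities sold. We use the kink to encode a target sum.

\begin{theorem}\label{thm:single}
Maximizing envy-free revenue is NP-hard, with numbers in binary, even if $d=2$ and $q_2\ge q_3\ge\dots\ge q_m$.
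\end{theorem}
\begin{proof}
Take a \textsc{Subset Sum} instance with positive integers $a_5,\dots,a_n$, total $A$, and target $\sigma\le A$. Put $a_4=0$. The values are $v_1=2$, $v_2=1$, and $v_i=7/(2i+1)$ for $3\le i\le n$. For $4\le i\le n$ let
\[
\delta_i=v_{i-1}-v_i=\frac{14}{4i^2-1},\qquad b_i=100^{-i},\qquad e_i=\frac{\rho a_i}{\delta_i},\qquad\text{where }\rho=\frac{\delta_nb_n}{100A}.
\]
Let $U=\rho\sigma+2\sum_{i=4}^n\delta_ib_i<1$ and $x=1+U/3$. The qualities are
\[
x,\,3,\,3,\,3,\,3,\,x,\ \ \underbrace{b_4+e_4,\,b_4,\,b_4}_{\text{triple }4},\ \dots,\ \underbrace{b_n+e_n,\,b_n,\,b_n}_{\text{triple }n}.
\]
They are non-increasing from the second slot on, since $e_i\le b_n/100$. We show that $\OPT\ge\Theta:=15+x+U/2$ if and only if some subset sums to $\sigma$.

Direct calculation gives $(\alpha_1,\alpha_2,\alpha_3)=(2,0,1)$ and $\alpha_i=\delta_i/2$ for $4\le i\le n$. Hence the sold family $S$ has
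\[
\Phi(S)=2t_1+t_3+Y/2,\qquad\text{where }Y=\sum_{i=4}^n\delta_it_i\le t_3 .
\]

Suppose the revenue is at least $\Theta$. If at most two sold windows lie in the first six slots, then $t_3<2$ and $\Phi(S)<15$. So $\{1,2\},\{3,4\},\{5,6\}$ are all sold, and
\[
\bar P_2=\bar P_3=3+x-Y,\qquad \bar P_1=\bar P_2+2(3-x)=2\bar P_2+(Y-U).
\]
As in Example~\ref{ex}, $P_1\le P_2+P_3\le2\bar P_2$. By Lemma~\ref{lem:phi} the revenue is at most
\[
\Phi(S)-\max\{0,Y-U\}=\Theta-|Y-U|/2 .
\]
Therefore $Y=U$.

The remaining windows have qualities $t_4,t_5,\dots$ from left to right. We claim that window $i$ lies inside triple $i$ for $4\le i\le n$. Suppose this holds for the earlier windows, so that each has $t_j\in\{2b_j,2b_j+e_j\}$. Then $Y=U$ gives
\[
1.9\,\delta_ib_i\le\sum_{j\ge i}\delta_jt_j\le2.1\,\delta_ib_i .
\]
If window $i$ starts before triple $i$, then $t_i\ge100b_i$, which is too large. If it is missing, or starts at the last slot of triple $i$ or later, then $\sum_{j\ge i}t_j<1.1b_i$. This is too small, because $\delta_j\le\delta_i$. The claim follows. Now $Y=U$ says that the $a_i$ of the triples whose first slot is sold sum to $\sigma$.

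Conversely, take a subset of $a_5,\dots,a_n$ with sum $\sigma$. Sell the first six slots, the first two slots of each chosen triple, and the last two slots of every other triple. Then $Y=U$ and slot $7$ is unsold. Price the first six slots at $(0,\pi,\pi,\pi,\pi,0)$ with $\pi=\bar P_2$. Every window of quality $6$ costs $2\pi=\bar P_1$, and the other runs are monotone. Lemma~\ref{lem:curve} gives an envy-free solution with revenue $\Phi(S)=\Theta$.
\end{proof}

\section{Multiple Peaks: Auctions and Competitive Equilibrium}\label{sec:multi}

We now allow any number of peaks. The next lemma also supplies the hard instances for Section~\ref{sec:gap}.

\begin{lemma}\label{lem:welfare}
Consider markets with $d=2$, given with an integer upper bound $\Omega$ on the welfare. Even when all data are polynomially bounded integers, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textbf{Yes.} Some competitive equilibrium has welfare $\Omega$, has no losers, and has at most two windows in each run.
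\item \textbf{No.} Every allocation has welfare less than $\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
\textsc{Numerical Matching with Target Sums} is strongly NP-complete~\cite[SP17]{GJ}. Given multisets $A,B,C$ of $k$ positive integers each, it asks whether $A$ and $B$ can be paired so that the pair sums form $C$.

Let $D$ be the largest number. Add $D$, $2D$ and $3D$ to the elements of $A$, $B$ and $C$, respectively. Let $E$ be the multiset of all $k^2$ sums $a+b$. Then $A$, $B$ and $E$ lie in the disjoint ranges $(D,2D]$, $(2D,3D]$ and $(3D,5D]$. We may assume that $\sum C=\sum A+\sum B$ and that $C\subseteq E$ as multisets, since otherwise the answer is no.

Put $G=100D^2$ and $g(s)=12D^2+s(G-s)$. For each of the $k^2$ pairs $(a,b)$, create a block of five slots with \emph{labels} $(0,a,b,0,0)$ and qualities
\[
6D^2+ab,\quad 6D^2+a(G-a-b),\quad 6D^2+b(G-a-b),\quad 6D^2+ab,\quad 0 .
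\]
Concatenate the blocks. A window with total label $s>0$ has quality $g(s)$. A window with total label $0$ has quality at most $g(0)$.

For each \emph{target} $s$ in the multiset $A\uplus B\uplus(E\setminus C)$, create a buyer of value $G+2s$. The targets and the labels have the same sum. Let $\Omega=\sum_s(G+2s)g(s)$, summed over the targets.

Price each slot at $G^2$ times its label. The concave quadratic $\psi_s(z)=(G+2s)g(z)-G^2z$ peaks at $s-2s^2/(G+2s)$, which is less than $1/2$ away from $s$. So $s$ is its unique integer maximizer, and $\psi_s(s)>\psi_s(0)>0$. Welfare is utility plus payments, so it is at most $\sum_s\psi_s(s)+G^2\sum_ss=\Omega$. Equality holds exactly when every buyer gets a window whose label is her target.

Such an allocation covers all positive labels, so it is a competitive equilibrium. Each block is either \emph{split} into windows labelled $a$ and $b$, or supplies one window labelled $a+b$. In particular, runs have at most two windows. The labels match the targets exactly when the split blocks use the multisets $A$ and $B$ and have sums forming $C$. This is the required pairing.
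\end{proof}

\begin{theorem}\label{thm:ce}
For $d=2$ and arbitrary qualities, it is strongly NP-hard to maximize welfare, to compute the optimal revenue of a Bayesian auction, and to decide whether a competitive equilibrium exists.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:welfare}. The second follows as in~\cite{DGSTZ}: when each value distribution is a point mass, the optimal revenue equals the optimal welfare.

For the third, let $\mathrm{LP}$ be the maximum welfare of a fractional assignment of windows that uses each buyer and each slot at most once in total. The utilities and prices of an equilibrium form a feasible dual solution whose value is its welfare. Hence every equilibrium has welfare $\mathrm{LP}$~\cite{BM}.

Compute $\mathrm{LP}$ for the market of Lemma~\ref{lem:welfare}. If $\mathrm{LP}\ge\Omega$, this market has an equilibrium exactly in the Yes case. If $\mathrm{LP}<\Omega$, we are in the No case and output the market $q=(2,4,4,2,6,0)$, $v=(2,1,1)$. Its optimal welfare is $24$, while using half of every window gives $25$. So it has no equilibrium.
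\end{proof}

\section{Inapproximability of Consecutive Envy-freeness}\label{sec:gap}

\begin{theorem}\label{thm:gap}
For $d=2$ and arbitrary qualities, it is NP-hard to approximate the maximum envy-free revenue within any constant factor below $16/15$. This holds even if all values and qualities are polynomially bounded integers.
\end{theorem}

The idea is as follows. Almost all revenue comes from seven large windows and a crowd of tiny ones. Serving the crowd forces the large buyers' utilities up. Selling the large windows forces the same utilities down. Together these constraints cap the price of one straddling window, the \emph{bridge}. A low-valued buyer then envies the bridge unless she has enough utility elsewhere, and she has enough only if an embedded welfare problem is solved exactly.

\subsection{The Market}

Take a market from Lemma~\ref{lem:welfare}, with values $w_1\ge\dots\ge w_K$, qualities $z_1,\dots,z_\ell$ and bound $\Omega$. Write $w=\sum_kw_k$ and $L=K+\ell+\Omega+w+\sum_jz_j$. Fix $\eps\in(0,1)$ and let $\eta=1/\lceil1000L/\eps\rceil$. The new market has the following buyers, where $m$ is its number of slots:
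\begin{itemize}
\item two \emph{top} buyers of value $3/2$, three \emph{middle} buyers of value $1$, and two \emph{guards} of value $1-\eta$;
\item $K$ \emph{inner} buyers of values $\nu_k=\frac12+\eta^2(w_k+\dots+w_K)$;
\item $m$ \emph{base} buyers of value $1/2$.
\end{itemize}
Define
\begin{align*}
c&=2\eta-2\eta^2, & \gamma&=(1-\eta)c-\eta, & \mu&=\gamma+3\eta, & \pi&=6-\mu,\\
y&=3\eta/2, & U&=\eta^3w+\eta^4\Omega, & \varphi&=\nu_1y-U, & y'&=\mu+\varphi-y.
\end{align*}
The numbers $\gamma,\mu,\varphi,y'$ are within $\eta/100$ of $\eta,\,4\eta,\,3\eta/4,\,13\eta/4$, respectively. Also
\begin{equation}\label{eq:c}
\nu_1c\le\eta-\eta^2+2\eta^3w<\eta .
\end{equation}
The qualities, from left to right, are
\[
\underbrace{2,4,4,2,6,0}_{A},\ \underbrace{y,\,3-y,\,3-y',\,y'}_{B},\ 0,\ I,\ 0,\ D,\dots,D,\ \underbrace{0,\,8,\,6-\mu,\,2+\mu}_{C}.
\]
Here $I$ consists of $\ell$ slots with qualities $\eta/2+\eta^2z_j$, and there are $6/\eta$ copies of
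\[
D=(\eta^2,\ \eta-\eta^2,\ \eta-\eta^2,\ \eta^2,\ 0).
\]
The second and third slots of a copy of $D$ form its \emph{heavy pair}, a window of quality $c$. The bridge is the window $\{6,7\}$, of quality $y$.

Call a window \emph{large} if it lies inside $A$, $B$ or $C$. The large windows have qualities
\[
A:\ 6,8,6,8,6;\qquad B:\ 3,\ 6-y-y',\ 3;\qquad C:\ 8,\ 14-\mu,\ 8 .
\]
Every other window is \emph{small} and has quality at most $4\eta$.

\subsection{The Revenue Gap}

\begin{lemma}\label{lem:yes}
In the Yes case, $\OPT\ge48-\eps$.
\end{lemma}
\begin{proof}
Sell all of $A$ to the middle buyers, all of $B$ to the guards, and all of $C$ to the top buyers. Use the slot prices
\[
A:\ (0,\pi,\tfrac\pi2,\tfrac\pi2,\pi,0),\qquad B:\ (\varphi,\,3-\mu-\varphi,\,3-\mu,\,0),\qquad C:\ (0,\tfrac{3\pi}2,\tfrac{3\pi}2,0).
\]
The middle buyers have utility $\mu$, the guards $\gamma$, and the top buyers $12-3\pi/2$.

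In each copy of $D$, sell the two windows of quality $\eta$ to base buyers at price $\eta/2$ each. In $I$, use the Yes allocation $(X_k)$. Inner buyer $k$ gets quality $t_k=\eta+\eta^2z(X_k)\in[\eta,y)$. That allocation maximizes welfare, so we may assume $t_1\ge\dots\ge t_K$. Price her window so that her utility is $u_k=\eta^2\sum_{j\ge k}w_jt_j$. Then $u_1=U$. In each two-window run in $I$ or in a copy of $D$, put the prices on the two central slots.

Associate with each buyer the line $x\mapsto vx-u$ given by her value and utility, and let $f$ be the upper envelope. In order of increasing slope, the lines belong to the base buyers, inner buyers $K,\dots,1$, the guards, the middle buyers and the top buyers. Consecutive lines cross at
\[
t_K\le\dots\le t_1<\beta<3<6+\mu,\qquad\text{where }y<\beta<c .
\]
To locate $\beta$, note that at $y$ the guards' line is below $0.6\eta$, while the first inner buyer's line equals $\varphi>0.7\eta$. At $c$ the guards' line equals $\eta$, and hers is lower by~\eqref{eq:c}.

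Since the crossings are in order, each line equals $f$ between its crossings. So each buyer's line meets $f$ at the quality she receives. It remains to check $p(W)\ge f(q(W))$ for the straddling windows inside runs.
\begin{itemize}
\item The two in $A$ cost $3\pi/2=f(8)$, and the bridge costs $\varphi=f(y)$.
\item The one in $B$ costs $6-2\mu-\varphi=(6-y-y')-\mu=f(6-y-y')$.
\item The one in $C$ costs $3\pi=f(8)+\frac32(6-\mu)=f(14-\mu)$.
\item Every other one has quality at most $c$ and costs at least $2f(\eta)=\eta=f(c)$.
\end{itemize}
The solution is envy-free and earns at least $3\pi+2(3-\mu)+3\pi+6=48-8\mu\ge48-\eps$.
\end{proof}

\begin{lemma}\label{lem:shape}
Every envy-free solution with revenue above $45+\eps$ has these properties.
\begin{enumerate}
\item[(a)] It sells the three windows of quality $6$ in $A$. In each of $B$ and $C$, it sells either the central window or both outer windows.
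\item[(b)] Both slots of some heavy pair are held by base buyers.
\end{enumerate}
\end{lemma}
\begin{proof}
At most seven large windows are sold. Apply Lemma~\ref{lem:phi} to them. Raising the guards' value to $1$ cannot decrease $\Phi$, so they earn at most
\[
\tfrac32(t_1+t_2)+t_4+t_5+t_6+t_7 .
\]
This bound is monotone in the qualities. We may therefore round $6-y-y'$ up to $6$ and $14-\mu$ up to $14$. If at most two windows of $A$ are sold, we may treat them as $8,8$. Let $r\in\{0,3,6\}$ be the total rounded quality of the large windows sold in $B$. The bound becomes:
\begin{center}
\begin{tabular}{l|ccc}
 & $C$: $8,8$ & $C$: $14$ & $C$: at most one $8$\\
\hline
$A$: $6,6,6$ & $36+r$ & $36+r$ & $27+r$\\
$A$: at most two windows & $32+r$ & $33+r$ & $24+r$
\end{tabular}
\end{center}
So the large windows earn at most $42$, and at most $39$ if (a) fails.

Small windows held by the $K+7$ non-base buyers earn at most $6(K+7)\eta$. A base buyer pays at most half the quality she receives. Outside the heavy pairs, the slots that can lie in small windows have total quality at most $(\ell+18)\eta$. These two contributions sum to less than $\eps$. Half the quality that base buyers hold in heavy pairs is at most $6$, and at most $3$ if (b) fails.

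If (a) or (b) fails, the revenue is thus at most $\max\{39+6,\,42+3\}+\eps$.
\end{proof}

\begin{lemma}\label{lem:no}
In the No case, $\OPT\le45+\eps$.
\end{lemma}
\begin{proof}
Suppose an envy-free solution earns more, so that Lemma~\ref{lem:shape} applies. Let $u_M$ and $u_G$ be the utilities of the middle buyers and the guards. The heavy pair in (b) is covered by base buyers' windows of total quality at most $2\eta$, so it costs at most $\eta$. Hence
\begin{equation}\label{eq:guard}
u_M\ge u_G\ge(1-\eta)c-\eta=\gamma>0 .
\end{equation}
Recall that better windows go to buyers of at least as high a value.

\emph{Step 1: both outer windows of $C$ are sold.} Otherwise the four best sold windows have qualities $14-\mu,6,6,6$. So a top buyer and a middle buyer each hold a window in $A$. The three sold windows of $A$ have the common price $6-u_M<6$. The two windows of quality $8$ in $A$ are disjoint, so one of them costs at most $\frac32(6-u_M)$. By moving to it, the top buyer gains $3$ in worth and pays less than $3$ extra. This is a contradiction.

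\emph{Step 2: slot $6$ is free.} The top buyers hold the outer windows of $C$ at a common price $P$. The central window costs at most $2P$ and is not envied, so $P\ge\frac32(6-\mu)$. The windows $\{2,3\}$ and $\{4,5\}$ have quality $8$, so each costs at least $P$. The middle buyers hold all of $A$. Therefore
\[
0\le p_6\le3(6-u_M)-2P\le3(\mu-u_M).
\]
A guard holds a window of $B$, of some quality $t\ge3$. By~\eqref{eq:basic} and~\eqref{eq:guard},
\[
u_M\ge u_G+\eta t\ge\gamma+3\eta=\mu .
\]
All these inequalities are thus tight: $p_6=0$, $u_M=\mu$, $u_G=\gamma$ and $t=3$.

\emph{Step 3: the bridge is cheap.} Since $t=3$, the guards hold the two outer windows of $B$. Each pays $3(1-\eta)-\gamma=3-\mu$. The middle buyers do not envy the central window of $B$, so it costs at least $6-y-y'-\mu=2(3-\mu)-\varphi$. Hence $p_7\le\varphi$. The first inner buyer does not envy the bridge, so her utility satisfies
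\begin{equation}\label{eq:need}
u_1\ge\nu_1y-\varphi=U .
\end{equation}

\emph{Step 4: this utility is out of reach.} No inner buyer holds a heavy pair as her window. By~\eqref{eq:c} she would pay less than $\eta$, and then $u_G>\gamma$. All slots of $A$, $B$ and $C$ are taken. So the window of inner buyer $k$, if she has one, lies inside $I$ or has quality at most $\eta$. Let $X_k$ be her window if it lies inside $I$, and let $X_k=\emptyset$ otherwise. Her quality is $t_k\le\eta+\eta^2z(X_k)$.

Some base buyer loses. Regard her as inner buyer $K+1$, with $u_{K+1}=0$. By~\eqref{eq:basic}, $u_k-u_{k+1}\le\eta^2w_kt_k$. Summing over $k$ gives
\[
u_1\le\eta^3w+\eta^4\sum_kw_kz(X_k)<\eta^3w+\eta^4\Omega=U,
\]
because $(X_k)$ is an allocation of the No instance. This contradicts~\eqref{eq:need}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For fixed $\eps$ the market has polynomial size. Multiplying all values and all qualities by $4/\eta^4$ makes them polynomially bounded integers. Lemmas~\ref{lem:yes} and~\ref{lem:no} give the gap $(48-\eps)/(45+\eps)$, which tends to $16/15$ as $\eps\to0$.
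\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

We show that, unless $\mathrm P=\mathrm{NP}$, the factor in Theorem~\ref{thm:gap} cannot be raised above $2$ and its use of many peaks is necessary. In this section the uniform demand $d$ is part of the input.

\subsection{Arbitrary Qualities}

Call a family \emph{$g$-spaced} if the first slots of its windows are at least $g$ apart.

\begin{lemma}\label{lem:scheme}
Let $r_0\ge r_1\ge\dots\ge0$ and $g\ge d$. There is a PTAS for maximizing $\Phi_r(S)=\int_0^\infty N_S\,r_{N_S}$ over $g$-spaced families $S$.
\end{lemma}
\begin{proof}
Fix an integer $L\ge7$ and try every shift $a\in\{0,\dots,L-1\}$. Put $b_0=0$ and $b_j=L^{a+(j-1)L}$, stopping once $b_j\ge m$. Thresholds $\infty=\sigma_0\ge\sigma_1\ge\cdots$ define bands $I_j=(\sigma_j,\sigma_{j-1}]$. A \emph{candidate} for band $j$ is a $g$-spaced family $T$ of at most $b_j-b_{j-1}$ windows with qualities in $I_j$. Writing $b=b_{j-1}$, its \emph{score} is
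\[
\int_{I_j}\max\{0,N_T-2b\}\;r_{N_T+b}.
\]

Given candidates $T_1,T_2,\dots$, delete from $T_j$ every window that starts less than $g$ away from the start of a window in an earlier candidate. There are at most $b$ earlier windows, and each deletes at most two. The union $S$ of the surviving windows is $g$-spaced, and $N_{T_j}-2b\le N_S\le N_{T_j}+b$ on $I_j$. So $\Phi_r(S)$ is at least the total score.

We now find good candidates. Let $S^*$ be optimal, with qualities $t_1\ge t_2\ge\cdots$ and $N=N_{S^*}$. Take $\sigma_j=t_{b_j+1}$ for $j\ge1$. Let $T^*$ consist of the windows of $S^*$ in band $j$, so that $|T^*|\le b_j$. For $j=1$, enumeration finds $T^*$ itself.

For $j\ge2$ we have $N>b$ and $N-b\le N_{T^*}\le N$ on $I_j$. Sort all windows of the band by quality. Cut this list into at most $L^L$ consecutive classes, each containing at most $b$ windows of $T^*$. Enumerate the cuts and the counts. A left-to-right dynamic program, whose state is a position and a vector of counts, finds a $g$-spaced family $T'$ with the same counts. Any $\tau$ splits at most one class, so $|N_{T'}-N_{T^*}|\le b$. Removing the best $2b$ windows of $T'$ (all of them, if there are fewer) leaves a candidate $T$ with
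\[
N-4b\le N_T\le N-b\qquad\text{on }I_j .
\]
Its score has integrand at least $(N-6b)r_N$. This is at least $(1-6/L)Nr_N$ unless $b<N(\tau)\le Lb$.

Each $\tau$ is such an exception for at most one shift. So for some shift the total score is at least $(1-7/L)\Phi_r(S^*)$. Each $\sigma_j$ with $j\ge1$ is a window quality or zero. We generate the above candidates for every $j$ and every pair of thresholds, and find the best sequence by a longest path computation.
\end{proof}

\begin{theorem}\label{thm:two}
For uniform demand and arbitrary qualities, welfare and bundle envy-free revenue each have a PTAS. Envy-free revenue has a polynomial time $(2+\eps)$-approximation for every fixed $\eps>0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:scheme} with $g=d$. For welfare take $r_i=(v_1+\dots+v_i)/i$ and $r_0=v_1$. For bundle envy-free revenue take $r_i=v_i$. Keeping only the best $n$ windows does not decrease either objective.

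For envy-free revenue take $r_i=v_i$ and $g=d+1$. Every run of a $(d+1)$-spaced family is a single window, so its value $\Phi$ is attained by Lemma~\ref{lem:curve}. Number the windows of an optimal envy-free solution from left to right. The odd ones and the even ones each form a $(d+1)$-spaced family. By Lemma~\ref{lem:phi}, one of these has $\Phi\ge\OPT/2$.
\end{proof}

\subsection{A Fixed Number of Peaks}

\begin{theorem}\label{thm:ptas}
For every fixed $h$, envy-free revenue has a PTAS on markets with uniform demand and at most $h$ peaks.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:curve}, we may assign any family in sorted order. Its best envy-free prices, if any exist, are then given by a linear program. It therefore suffices to list polynomially many families, one of which is nearly optimal.

Cut the line into $H\le2h$ monotone \emph{stretches}, each with a high end and a low end. Fix $\eps\in(0,1)$ and let $k=\lceil3H/\eps\rceil$. List all families of at most $k$ windows. We may now assume that an optimal solution sells more than $k$ windows. Let $s$ and $f$ be as in Lemma~\ref{lem:curve}(b) for this solution.

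\emph{Step 1: isolating the best windows.} Let $T_0$ be the $k$ best sold windows, with ties inside a stretch broken towards its high end. Let $\theta$ be their least quality. Of the other sold windows, discard those that cross between stretches, and the first and last inside each stretch. This discards at most $3H$ windows, each of price at most $\OPT/k$. Let $T$ be the remaining windows outside $T_0$. In each stretch, call the smallest interval containing its windows of $T$ a \emph{zone}. No zone overlaps or is adjacent to another zone or a window of $T_0$.

Let $T'$ be any family inside the zones with $|T'|\le|T|$ and $N_{T'}\le N_T$. We claim that $T_0\cup T'$ can be sold envy-free with revenue
\[
\rho(T')=\int_0^\theta R(k+N_{T'})+\int_\theta^\infty sN_{T_0}.
\]
Let $s'=v_{k+N_{T'}}$ up to $\theta$, and $s'=s$ above $\theta$. This is admissible for $T_0\cup T'$, and $s'\ge s$. So its price curve exceeds $f$ by a constant $\Delta\ge0$ from $\theta$ on, and by at most $\Delta$ below $\theta$. Add $\Delta/d$ to each slot price in $T_0$, and price $T'$ by Lemma~\ref{lem:curve}(c). Lemma~\ref{lem:curve}(a) proves the claim. Since $s'\ge s$, we also have $\rho(T)\ge(1-\eps)\OPT$.

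\emph{Step 2: a short description of $T$.} In each zone, number the windows of $T$ from the high end. Mark those numbered $\lceil(1+\eps)^e\rceil$ for $e=0,1,\dots$. There are $J=O(h\eps^{-1}\log m)$ marks. Sort them by quality, consistently with the numbering, and write their qualities as $\tau_1\ge\dots\ge\tau_J$. Put $\tau_0=\theta$ and $\tau_{J+1}=0$. Let $M_j$ be the sum, over zones, of the zone's largest number among the first $j$ marks (zero if there is none). Then
\begin{equation}\label{eq:marks}
M_j\le N_T(\tau)\le(1+\eps)M_j\qquad\text{for }\tau_{j+1}<\tau\le\tau_j .
\end{equation}
Since $R(i)/i$ is non-increasing,
\[
\int_0^\theta R(k+N_T)\le(1+\eps)Z,\qquad\text{where }Z=\sum_{j=0}^J(\tau_j-\tau_{j+1})R(k+M_j).
\]
If $J=0$ or $Z=0$, the family $T_0$ already suffices. Otherwise enumerate the following data:
\begin{itemize}
\item $T_0$, the zones, the number of windows in each zone, and the order of the marks (at most $H^J$ orders);
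\item a number $B\in[Z/2,Z]$, obtained as the largest term of $Z$ times a power of two;
\item the terms $j\ge1$ of $Z$, each rounded down to a multiple of $\eps B/J$. The multipliers sum to at most $2J/\eps$, so there are $2^{O(J/\eps)}$ choices.
\end{itemize}
There are polynomially many choices in all. The right one gives lengths $0\le\lambda_j\le\tau_j-\tau_{j+1}$, for $j\ge1$, such that using $\lambda_j$ in place of $\tau_j-\tau_{j+1}$ lowers $Z$ by at most $\eps Z$.

\emph{Step 3: rebuilding from below.} Put $\tau'_{J+1}=0$ and $\tau'_0=\theta$. For $j=J,\dots,1$, place mark $j$ as close to the low end of its zone as possible, subject to two conditions. It must leave room for the unmarked windows between it and the previously placed mark of its zone (or the low end). Its quality $\tau'_j$ must be at least $\tau'_{j+1}+\lambda_j$.

By induction, the mark's position in $T$ satisfies both conditions. So the chosen position is no farther from the low end, and $\tau'_j\le\tau_j$. Filling in the unmarked windows gives a family $\tilde T$ that satisfies~\eqref{eq:marks} with $\tau'$ in place of $\tau$.

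Form $T'$ by keeping the $i$-th best window of $\tilde T$ whenever $\lceil i/(1+\eps)\rceil>\lceil(i-1)/(1+\eps)\rceil$. Then $|T'|\le|T|$ and $N_{T'}=\lceil N_{\tilde T}/(1+\eps)\rceil$. Since $\tau'_j\le\tau_j$,
\[
\frac{M_j}{1+\eps}\le N_{T'}(\tau)\le M_j\le N_T(\tau)\qquad\text{for }\tau'_{j+1}<\tau\le\tau'_j .
\]
So Step 1 applies to $T'$, and $\int_0^\theta R(k+N_{T'})\ge(1-\eps)Z/(1+\eps)$. Altogether, $\rho(T')\ge\left(\frac{1-\eps}{1+\eps}\right)^2\OPT$.
\end{proof}

\section{Conclusion and Discussion}

With uniform demand, the shape of the quality sequence determines the difficulty of envy-free pricing. The problem is polynomial for monotone qualities, NP-hard with a PTAS for any fixed number of peaks, and approximable within a constant but without a PTAS in general, unless $\mathrm P=\mathrm{NP}$. In particular, the exact algorithm of~\cite{DGSTZ} cannot be extended in polynomial time even to one misplaced slot, under the same assumption.

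Several questions remain. The best ratio for arbitrary qualities lies between $16/15$ and $2$, and we do not determine it. The reduction in Theorem~\ref{thm:single} uses large numbers, so it does not exclude an FPTAS for one peak. Our lower bounds are proved for $d=2$ and not separately for each larger $d$. Finally, we have not shown that the welfare scheme of Theorem~\ref{thm:two} is monotone in the bids, so it does not by itself give a truthful auction.

\begin{thebibliography}{99}
\bibitem{BM} S. Bikhchandani and J. W. Mamer. Competitive equilibrium in an exchange economy with indivisibilities. \emph{Journal of Economic Theory} 74, 1997.
\bibitem{BFM} V. Bil\`o, M. Flammini and G. Monaco. Approximating the revenue maximization problem with sharp demands. arXiv:1312.3892.
\bibitem{CK} C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM Journal on Computing} 35, 2005.
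\bibitem{CDGZ} N. Chen, X. Deng, P. W. Goldberg and J. Zhang. On revenue maximization with sharp multi-unit demands. arXiv:1210.0203.
\bibitem{DGSTZ} X. Deng, P. W. Goldberg, Y. Sun, B. Tang and J. Zhang. Pricing ad slots with consecutive multi-unit demand. \emph{SAGT} 2013, 255--266. arXiv:1308.1382.
\bibitem{EOS} B. Edelman, M. Ostrovsky and M. Schwarz. Internet advertising and the generalized second-price auction. \emph{American Economic Review} 97, 2007.
\bibitem{F} K. Fang, N. A. Uhan, F. Zhao and J. W. Sutherland. Scheduling on a single machine under time-of-use electricity tariffs. \emph{Annals of Operations Research} 238, 2016.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GPR} J. Gu, D. P\'al and K. Ryan. Auction for double-wide ads. arXiv:2207.04172.
\bibitem{G} V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing. \emph{SODA} 2005.
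\bibitem{HY} J. Hartline and Q. Yan. Envy, truth, and profit. \emph{EC} 2011.
\bibitem{HM} D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32, 1985.
\bibitem{V} H. R. Varian. Position auctions. \emph{International Journal of Industrial Organization} 25, 2007.
\end{thebibliography}

\end{document}
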